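# A Short Proof that Learning Sparse Causal Models is not NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Claassen, Mooij and Heskes (2013, 2014) proved that the complete PAG of a causal model with $N$ observed variables and node degree at most $k$ can be learned from order $N^{2(k+2)}$ independence tests, allowing for latent variables and selection bias. This note derives their theorem from a single search loop and one lemma on walks, together with standard facts on ancestral graphs. The proof needs a bound only on the number of parents and undirected neighbours of each node.

## 1 Preliminaries

The material in this section is standard. The notation mostly follows Claassen et al. (2014).

### 1.1 Graphical model terminology

Our graphs are finite and have no loops. Two nodes are joined by at most one edge, which is directed ($\rightarrow$), bidirected ($\leftrightarrow$) or undirected ($-$). Each end of an edge is an *arrowhead* or a *tail*. A *walk* may repeat nodes and edges, while a *path* has distinct nodes. An inner occurrence of a node on a walk is a *collider* if both of its edges have an arrowhead there, and a *noncollider* otherwise. The same node may occur in both roles.

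A node $X$ is an *ancestor* of $Y$ if $X=Y$ or $X\rightarrow\cdots\rightarrow Y$. It is *anterior* to $Y$ if $X=Y$ or some path from $X$ to $Y$ leaves each node through a tail. Both relations are transitive. We write $An(\mathbf Z)$ and $Ant(\mathbf Z)$ for the nodes that are ancestors of, respectively anterior to, some member of $\mathbf Z$. The *boundary* $Bd(X)$ is the set of nodes $W$ with $W\rightarrow X$ or $W-X$.

A graph is *ancestral* if, whenever an edge between $X$ and $Y$ has an arrowhead at $X$, the node $X$ is not an ancestor of $Y$ and lies on no undirected edge. In particular, it has no directed cycles. A path is *unblocked* given $\mathbf Z$ if its noncolliders are outside $\mathbf Z$ and its colliders are in $An(\mathbf Z)$. The set $\mathbf Z$ *separates* distinct nodes $X,Y\notin\mathbf Z$ if no path between them is unblocked given $\mathbf Z$. Adjacent nodes are never separated. An ancestral graph is *maximal* (a MAG) if every nonadjacent pair has a separating set.

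The *skeleton* of a MAG is its underlying undirected graph. Its *(sound and complete) PAG* is the skeleton together with the edge marks shared by all MAGs that have the same separations.

Two published results link this terminology to the learning task. The original proof uses both, and neither concerns sparsity or the search for separating sets.

- **Representation** (Richardson and Spirtes, 2002, §4). A causal DAG with latent and selection variables determines a MAG $\mathcal M$ over the observed variables. For a distribution faithful to the DAG, $X$ and $Y$ are independent given $\mathbf Z$ and the selection variables if and only if $\mathbf Z$ separates $X$ and $Y$ in $\mathcal M$. An *independence test* answers one such question.
- **Orientation** (Zhang, 2008). Given the skeleton of $\mathcal M$ and one separating set for each nonadjacent pair, the FCI orientation rules $\mathcal R0$–$\mathcal R10$ return the sound and complete PAG, without further tests.

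### 1.2 Properties of walks and separating sets

In an ancestral graph, a node that has an arrowhead lies on no undirected edge. Any path that starts at such a node and leaves each node through a tail is therefore directed. This gives:

- **(P1)** An edge between $D$ and $W$ has an arrowhead at $D$ if and only if $D\notin Ant(W)$.
- **(P2)** If $D$ has an arrowhead and $D\in Ant(W)$, then $D\in An(W)$. If also $W\in Ant(D)$, then $W=D$.

Moreover, a noncollider entered along $\rightarrow$ or $-$ must be left through a tail, so:

- **(P3)** A walk that leaves $W$ through a tail keeps leaving nodes through tails until it reaches a collider or its end. The node $W$ is anterior to that collider or end.

Call a walk between $X$ and $Y$ *open* given $\mathbf Z$ if its noncolliders are outside $\mathbf Z$ and its colliders are in $Ant(\{X,Y\}\cup\mathbf Z)$. It is well known that separation can be expressed through walks; compare Richardson and Spirtes (2002, §3) and van der Zander et al. (2019). We include a proof of the form we need.

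**Lemma 1.** For distinct nodes $X,Y\notin\mathbf Z$ in an ancestral graph, the following are equivalent:

1. $\mathbf Z$ does not separate $X$ and $Y$;
2. some walk from $X$ to $Y$ has all colliders in $\mathbf Z$ and all noncolliders outside $\mathbf Z\cup\{X,Y\}$;
3. some walk from $X$ to $Y$ is open given $\mathbf Z$.

*Proof.* (1)⇒(2). At each collider outside $\mathbf Z$ on an unblocked path, insert a round trip along a shortest directed path to $\mathbf Z$. Then keep a shortest stretch of the resulting walk that leads from $X$ to $Y$.

(2)⇒(3) is immediate.

(3)⇒(1). By (P2), a collider $C\notin An(\mathbf Z)$ has a directed path to an endpoint, say $X$, and this path avoids $\mathbf Z$. Replace the walk up to $C$ by the reverse of this path. This removes a collider and creates none. By repetition we obtain a walk with all noncolliders outside $\mathbf Z$ and all colliders in $An(\mathbf Z)$.

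A shortest such walk is a path. Otherwise, delete the stretch between two occurrences of a node $W$. Only the merged occurrence needs checking. If it is a noncollider, then so was one of the old occurrences, and $W\notin\mathbf Z$. If it is a collider, the old walk entered the first occurrence through an arrowhead. From there it followed zero or more directed edges to a collider, since it cannot return to $W$ along a directed cycle. Hence $W\in An(\mathbf Z)$. So the shorter walk also qualifies, a contradiction. ∎

Call a separating set *minimal* if it stops separating when any single node is dropped. Such sets contain only anterior nodes (cf. Tian et al., 1998; Spirtes et al., 1999):

**Lemma 2.** In an ancestral graph, a minimal separating set $\mathbf Z$ for $X$ and $Y$ is contained in $Ant(\{X,Y\})$.

*Proof.* Otherwise choose $W\in\mathbf Z\setminus Ant(\{X,Y\})$ with $|Ant(W)|$ largest. Take the walk of Lemma 1(2) for $\mathbf Z\setminus\{W\}$. It is not open given $\mathbf Z$, so $W$ occurs on it as a noncollider. Follow the walk away from $W$ through a tail. As $W$ is anterior to neither endpoint, (P3) gives a collider $C\in\mathbf Z\setminus\{W\}$ with $W\in Ant(C)$. Then $C\notin Ant(\{X,Y\})$, and $Ant(C)\supsetneq Ant(W)$ by (P2). This contradicts the choice of $W$. ∎

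## 2 Separating sets

It remains to find a separating set for every nonadjacent pair. From the FCI+ algorithm of Claassen et al. (2013, 2014) we take the idea of guessing a few nodes and closing them under the separating sets already found. Their proof first runs the PC search, analyses the pairs it misses (the *D*-sep links), and locates these in an augmented skeleton. It then justifies the closure by transferring paths to marginal MAGs. We treat all pairs alike and work with a single walk in $\mathcal M$, which makes each of these stages unnecessary.

Meek and Sadeghi (2026) also use walks, in a study of a wider class of graphs. Their algorithm interleaves the search with edge orientation and has its own polynomial bound. Their results are not used here.

### 2.1 Capturing a separating set

The next lemma takes the place of Lemma 7 in Claassen et al. (2014). Its Step 2 is a simplified relative of the inducing groups in their §2.2, and its Step 4 is the classical inducing path obstruction (Richardson and Spirtes, 2002, Theorem 4.2).

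**Lemma 3.** Let $X$ and $Y$ be nonadjacent nodes in a MAG $\mathcal M$, and let
$$\{X,Y\}\cup Bd(X)\cup Bd(Y)\;\subseteq\;\mathbf H\;\subseteq\;Ant(\{X,Y\}).$$
Suppose that every nonadjacent pair $U,V\in\mathbf H$ with $Ant(\{U,V\})\subsetneq Ant(\{X,Y\})$ is separated by some subset of $\mathbf H$. Then $\mathbf H\setminus\{X,Y\}$ separates $X$ and $Y$.

*Proof.* Suppose not. By Lemma 1 there is a walk $\pi$ from $X$ to $Y$ with all colliders in $\mathbf H\setminus\{X,Y\}$ and all noncolliders outside $\mathbf H$. We turn $\pi$ into a walk that is open given every set.

*Step 1: $\pi$ has a collider, its first collider is not anterior to $X$, and its last collider is not anterior to $Y$.*

The second node $W$ of $\pi$ is an inner node, as $X$ and $Y$ are nonadjacent. The first edge has an arrowhead at $W$, since otherwise $W$ would be a noncollider in $Bd(X)\subseteq\mathbf H$. Likewise, the last edge has an arrowhead at the penultimate node.

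Now either $W$ is a collider, or $\pi$ leaves $W$ through a tail. In the second case $\pi$ reaches a collider by (P3), because it does not leave its penultimate node through a tail. In both cases $W$ is anterior to the first collider. Since $W\notin Ant(X)$ by (P1), that collider is not anterior to $X$. The claim at $Y$ is symmetric.

*Step 2: divide $\pi$ into pieces.*

Cut $\pi$ at every collider. Then repeat the following as long as possible: if a piece runs between two cuts $C$ and $C'$, in either order, and $C\in Ant(C')$, undo the cut at $C$. The ends $X$ and $Y$ do not count as cuts, so at least one cut survives. Two properties hold initially and are preserved:

- (a) Every collider inside a piece is anterior to an end of that piece.
- (b) The first cut is not anterior to $X$, and the last cut is not anterior to $Y$.

For (a), everything in $Ant(C)$ is anterior to $C'$, which is an end of the merged piece. For (b), if $C$ was the first cut, then $C'$ takes its place, and $C'\in Ant(X)$ would imply $C\in Ant(X)$. The same argument applies to the last cut.

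Let $D_1,\dots,D_r$ be the surviving cuts in order, and put $D_0=X$ and $D_{r+1}=Y$. By (b) and the stopping rule,
$$D_i\notin Ant(\{D_{i-1},D_{i+1}\})\qquad(1\le i\le r).\tag{$*$}$$
In particular, the two ends of each piece are distinct.

*Step 3: the two ends of each piece are adjacent.*

First, $X\notin Ant(Y)$, since otherwise $D_r\in Ant(\{X,Y\})=Ant(Y)$, contrary to (b). Next, $X$ is not anterior to any cut $D$: if $D\in Ant(Y)$ this would give $X\in Ant(Y)$, and if $D\in Ant(X)$ it would give $D=X$ by (P2). By symmetry, $Y$ is anterior neither to $X$ nor to any cut. As $r\ge1$, each pair $\{D_i,D_{i+1}\}$ omits $X$ or $Y$, and hence
$$Ant(\{D_i,D_{i+1}\})\subsetneq Ant(\{X,Y\}).$$

The piece between $D_i$ and $D_{i+1}$ has its noncolliders outside $\mathbf H$. By (a) it is therefore open given every subset of $\mathbf H\setminus\{D_i,D_{i+1}\}$. By Lemma 1 no subset of $\mathbf H$ separates its ends, so by hypothesis they are adjacent.

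*Step 4: replace each piece by the edge between its ends.*

This gives a walk $\langle X,D_1,\dots,D_r,Y\rangle$. By $(*)$ and (P1) all its inner nodes are colliders, and they lie in $\mathbf H\subseteq Ant(\{X,Y\})$. So the walk is open given every set. By Lemma 1 the nonadjacent nodes $X$ and $Y$ have no separating set, which contradicts the maximality of $\mathcal M$. ∎

### 2.2 Building the skeleton

The separation hypothesis of Lemma 3 is met by closing a set under known separating sets. We keep the name that Claassen et al. (2013) gave to this closure.

**Definition 1.** Let $\mathcal I$ be a table that holds one minimal separating set for each of certain pairs of nodes. The **hierarchy** $HIE(\mathbf X,\mathcal I)$ is obtained from $\mathbf X$ by repeatedly adding the stored set of a pair of nodes already present, until nothing changes.

Computing it takes polynomial time and no tests. By Lemma 2 and transitivity, $HIE(\mathbf X,\mathcal I)\subseteq Ant(\mathbf X)$.

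> **Algorithm 1.** Input: $N$ nodes, an independence oracle, and a bound $k$.
>
> 1. Start with an empty table $\mathcal I$.
> 2. Perform $N$ rounds. In each round, visit every pair $\{X,Y\}$ without an entry. For every set $\mathbf K$ of at most $2k$ other nodes, test whether
> $$HIE(\{X,Y\}\cup\mathbf K,\mathcal I)\setminus\{X,Y\}$$
> separates $X$ and $Y$. At the first success, drop nodes one at a time, preserving separation, until the set is minimal. Store it in $\mathcal I$ and go to the next pair.
> 3. Join the pairs without an entry, and apply the orientation rules using $\mathcal I$.

For example, take $X\leftrightarrow U\leftarrow Z\rightarrow V\leftrightarrow Y$ with the extra edges $V\rightarrow X$ and $U\rightarrow Y$. The boundaries of $X$ and $Y$ give $\mathbf K=\{U,V\}$, which does not separate $X$ and $Y$. Once $\{Z\}$ is stored for the pair $\{U,V\}$, the same $\mathbf K$ produces the separating set $\{U,V,Z\}$.

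The theorem of Claassen et al. now follows by induction.

**Theorem 1.** Let $\mathcal M$ be the MAG over the $N$ observed variables of a distribution that is faithful to a causal DAG, possibly with latent variables and selection bias. Suppose that every node of $\mathcal M$ has degree at most $k$, or merely that $|Bd(X)|\le k$ for every node $X$. Then Algorithm 1 returns the sound and complete PAG of $\mathcal M$ using at most
$$\tfrac12\left(N^{2k+3}+N^4\right)\;\le\;N^{2(k+2)}$$
independence tests.

*Proof.* Every stored set is a minimal separating set for its pair, so adjacent pairs never receive an entry. We claim that after round $t$, every nonadjacent pair with $|Ant(\{X,Y\})|\le t$ has an entry. For $t=0$ there is nothing to prove.

Suppose that such a pair has no entry when its turn comes in round $t\ge1$. The set $\mathbf K=Bd(X)\cup Bd(Y)$ has at most $2k$ nodes and contains neither $X$ nor $Y$, so it is one of the candidates. Its hierarchy $\mathbf H=HIE(\{X,Y\}\cup\mathbf K,\mathcal I)$ is contained in $Ant(\{X,Y\}\cup\mathbf K)=Ant(\{X,Y\})$. By induction, every nonadjacent pair in $\mathbf H$ with a strictly smaller anterior set has an entry, and by Definition 1 that entry is a subset of $\mathbf H$. Lemma 3 shows that the test for $\mathbf K$ succeeds. Hence the pair receives an entry, from this candidate or an earlier one, which proves the claim.

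After $N$ rounds we therefore have the skeleton of $\mathcal M$ and a separating set for each nonadjacent pair. The orientation rules then return the PAG without further tests.

There are $N$ rounds, at most $N^2/2$ pairs, and at most $N^{2k}$ choices of $\mathbf K$, which accounts for at most $N^{2k+3}/2$ tests. Making a set minimal takes at most $N$ passes of at most $N$ tests each. It happens at most once per pair, adding at most $N^4/2$ tests. ∎

Note that a bound $k\ge2$ on the full node degree allows a smaller exponent. If $|Bd(X)|=k$, every path from $X$ to a nonadjacent node $Y$ begins with a noncollider in $Bd(X)$, so the test for $\mathbf K=Bd(X)$ succeeds. The same holds at $Y$. Otherwise $|Bd(X)\cup Bd(Y)|\le2k-2$. Sets $\mathbf K$ of size at most $2k-2$ thus suffice, and the count drops to at most $N^{2k+1}$.

These are worst case bounds. The PC stage and the augmented skeleton of FCI+ remain useful in practice, where they rule out most of the candidates that Algorithm 1 would try.
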